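\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Phase Transition in Parameter Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameter transfer initializes part of a downstream network with weights learned on an upstream task. For two-layer ReLU convolutional networks on signal--noise data, Yuan et al.\ (2025) state a sharp threshold on the dimension that separates small test error from constant test error. We give a short proof of this threshold. One deterministic induction on the smallest training margin covers both training stages, for every step size and every number of steps. The upper bound on the test error then follows from Jensen's inequality, and the lower bound from the identity $z_+-(-z)_+=z$. The printed theorem needs a correction: it is false when all filters are inherited, and it omits four hypotheses on which its proof relies. We prove all three of its conclusions for every inherited fraction $\alpha<1$ with those hypotheses made explicit, and we show that none of them can be deleted.
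\end{abstract}

\section{Introduction}

An inherited filter carries both the signal that two tasks share and the noise that was memorized upstream. Yuan et al.\ \cite{yuan} quantify this trade-off for a two-layer ReLU convolutional neural network (CNN) that inherits a fraction $\alpha$ of its filters. Their main theorem says that gradient descent fits the downstream sample, and that the test error passes from exponentially small to constant as the dimension $d$ crosses an explicit threshold $d_*$.

Their proof is long. For each of the two tasks it maintains four coefficient bounds and five further invariants through nested inductions, and compares the coefficients with solutions of differential equations. It then uses Gaussian concentration for Lipschitz functions on one side of the threshold, and a total variation argument on the other. We ask how much of this is needed, and under which hypotheses the theorem holds. Our contributions are the following.

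\begin{itemize}[leftmargin=*]
\item We reduce the dynamics to one deterministic statement, Proposition~\ref{prop:main}, which is proved once and applied to both tasks. It follows only the smallest margin and the \emph{accumulated} loss derivatives. No bound on the ratio of loss derivatives at individual steps is needed.
\item We bound the test error from both sides in a few lines (Lemma~\ref{lem:test}). The lower bound uses the fact that the odd part of the network is linear. The only outside results in the proof are Hoeffding's inequality and the bound on the singular values of a Gaussian matrix.
\item We strengthen the conclusions. The step size and the time horizon are unrestricted, no lower bound on the signal is assumed, and the error above the threshold is at least $0.2$ rather than $0.1$.
\item We correct the statement. It fails at $\alpha=1$ (Proposition~\ref{prop:false}), and it requires the four hypotheses in Remark~\ref{rem:tacit}.
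\end{itemize}

The complete proof is in Appendices~\ref{app:grad}--\ref{app:two}. The counterexamples in Appendix~\ref{app:counter} are not used in it.

\section{Related Work}

\textbf{Feature Learning in Two-Layer CNNs:}
The expansion of a filter along the signal and the training noise vectors is due to Cao et al.\ \cite{cao}. Kou et al.\ \cite{kou} prove the single-task threshold for ReLU networks, and they also allow label noise, which is absent here. Meng et al.\ \cite{meng} treat XOR data by comparison with scalar recursions. The proof in \cite{yuan} builds on these works, and we know of no shorter proof of its theorem. We keep the expansion of \cite{cao}, and the observation of \cite{kou} that a filter which starts active on a noise patch of its own class stays active. Xiang and Chakraborty \cite{xiang} study alignment and loss convergence for gradient flow on patch data, but not the test error.

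\noindent\textbf{Loss Ratios and Lower Bounds:}
The usual tool for the dynamics is a bound on the ratio of any two loss derivatives at every step. It was introduced by Chatterji and Long \cite{chatterji} and extended to networks in \cite{frei,xu,kou}. Our recursion for the smallest margin is a one-sided version of the two-case argument behind that bound. For the lower bound, \cite{kou} already pair $\xi$ with $-\xi$, before shifting the Gaussian measure. Karhadkar et al.\ \cite{karhadkar} use singular values of the noise matrix in place of pairwise correlations, and carry lower bounds for linear classifiers over to leaky ReLU networks. As we recall it, their argument also passes to the odd part of the network, and we claim no novelty for that device.

\noindent\textbf{Transfer Learning Theory:}
Recent analyses of fine-tuning with feature learning include \cite{lauditi,boursier}. They concern other models and do not give the threshold studied here.

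\section{Problem Setting}

\textbf{Notations.}
We write $z_+=\max\{z,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\Phi$ for the standard normal distribution function. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\beta$ and $B$ in Condition~\ref{cond}, and never on its constant $C$. The same holds for constants named $c,K,K'$.

The model is that of \cite{yuan}. Let $u,v_1,v_2\in\mathbb R^d$ be mutually orthogonal. Put $\mu_k=u+v_k$, and let $P_k$ be the orthogonal projection onto $\{u,v_k\}^\perp$.

\begin{definition}[Data in Task $k$, $k=1,2$]
The label $y$ is uniform on $\{\pm1\}$. The input $x=(x^{(1)},x^{(2)})$ consists of the signal patch $y\mu_k$ and an independent noise patch $\xi\sim\mathcal N(0,\sigma_k^2P_k)$, in random order. The training set consists of $N_k$ independent samples $(x_{i,k},y_{i,k})$, with noise patches $\xi_{i,k}$.
\end{definition}

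The network and the training losses are
\[
f(W;x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\ip{w_{j,r}}{x^{(1)}}_++\ip{w_{j,r}}{x^{(2)}}_+\big],\qquad
L_k(W)=\frac1{N_k}\sum_i\log\big(1+e^{-y_{i,k}f(W;x_{i,k})}\big).
\]
As in \cite{kou}, the derivative of $z_+$ at $0$ is taken to be $1$.

\medskip\noindent\textbf{Algorithm (parameter transfer).} Let $\alpha m$ be an integer and $T_1,T_2\ge1$.
\begin{enumerate}[nosep]
\item Draw all filters independently from $\mathcal N(0,\sigma_0^2I)$. Take $T_1$ gradient steps of size $\eta$ on $L_1$.
\item Keep the filters with $r\le\alpha m$, and redraw the others from $\mathcal N(0,\sigma_0^2I)$.
\item Take $T_2$ gradient steps of size $\eta$ on $L_2$, and output the weights $W$.
\end{enumerate}

\medskip
The test error is $\err(W)=\mathbb P(yf(W;x)<0)$ for a new sample of Task 2. We measure the step size and the amount of training on Task $k$ by
\[
h_k=\frac{\eta\sigma_k^2d}{N_km},\qquad \Lambda_k=h_k+\log(1+h_kT_k).
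\]

\section{Main Results}

\begin{condition}\label{cond}
Fix $\beta\in(0,1)$ and $B\ge1$, and let $C$ be sufficiently large in terms of them. Let $0<\alpha\le1-\beta$, $\delta\in(0,1/2)$ and $n=\max\{N_1,N_2\}$. Assume, for $k=1,2$:
\begin{enumerate}[nosep]
\item $d\ge C\max\{n^2,\ (1+\Lambda_1)\,n\|\mu_k\|^2/\sigma_k^2\}$;
\item $m\ge C\log(n/\delta)$;
\item $0<\sigma_0\le B\sqrt n/(\sigma_kd)$;
\item $N_k\ge C\log(1/\delta)$;
\item $d\ge C\alpha^2\Lambda_1^2N_1(\sigma_2/\sigma_1)^2\log(n/\delta)$.
\end{enumerate}
\end{condition}

Items 1--3 come from Condition 4.1 of \cite{yuan}. With the step size required there, and with $\Lambda_1\asymp\Lambda_2$, the factor $\Lambda_1$ is one of the logarithms hidden in their $\widetilde\Omega$. Items 4 and 5 are discussed in Remark~\ref{rem:tacit}. The threshold of \cite{yuan} is
\[
d_*=\Big(\frac{\alpha^2N_1^2\|u\|^4}{\sigma_1^4}+\frac{N_2^2\|u+v_2\|^4}{\sigma_2^4}\Big)\Big/\Big(\frac{\alpha^2\sigma_2^2N_1}{\sigma_1^2}+N_2\Big).
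\]

\begin{theorem}[Main theorem of \cite{yuan}, corrected]\label{thm:main}
Assume Condition~\ref{cond} and $1/B\le\Lambda_1/\Lambda_2\le B$. Let $\varepsilon\in(0,1)$ and $T_2\ge CN_2m/(\eta\varepsilon\sigma_2^2d)$. There are $C_1,C_2,C_3>0$ such that, with probability at least $1-\delta$:
\begin{enumerate}[nosep]
\item $L_2(W)\le\varepsilon$.
\item If $d\le C_1d_*$, then $\err(W)\le\exp(-C_2d_*/d)$.
\item If $d\ge C_3d_*$, then $\err(W)\ge0.2$.
\end{enumerate}
The constants depend only on $\alpha,\beta,B$. If $\sigma_0\le B\sqrt{N_2}/(\sigma_2d)$, they depend only on $\beta,B$.
\end{theorem}

The range of $T_2$ includes the time $\Omega(N_2m/(\eta\varepsilon\sigma_2^2))$ stated in \cite{yuan}. We deduce the theorem from a version in which the two training times are unrelated. Put $\alpha_1=\alpha$, $\alpha_2=1$, and
\[
S_k=\alpha_k\Lambda_k\frac{N_k\ip{\mu_k}{\mu_2}}{\sigma_k^2d},\qquad
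V_k=\alpha_k\Lambda_k\frac{\sigma_2}{\sigma_k}\sqrt{\frac{N_k}d},\qquad
V_0=\sigma_0\sigma_2\sqrt d.
\]
Here $S_k$ and $V_k$ measure the signal and the noise that Task $k$ contributes to a test margin. Let $S=S_1+S_2$ and $V=V_1+V_2$.

\begin{theorem}[Any step size and any training times]\label{thm:general}
Under Condition~\ref{cond}, there is a constant $K$ such that, with probability at least $1-\delta$:
\begin{enumerate}[nosep]
\item $L_2(W)\le K/(1+h_2T_2)$.
\item If $S\ge K(V+V_0)$, then $\err(W)\le\exp\big(-S^2/(K(V+V_0)^2)\big)$.
\item If $S\le(V+V_0/\sqrt m)/K$, then $\err(W)\ge0.2$.
\end{enumerate}
\end{theorem}

The statement in \cite{yuan} includes $\alpha=1$. There its first and third conclusions are incompatible, whatever the constants.

\begin{proposition}[Failure at $\alpha=1$]\label{prop:false}
Let $\alpha=1$, $\delta=0.1$ and $\sigma_1=\sigma_2=1$. For every sufficiently large $C$, one can fix $N_1,N_2,m,\varepsilon$ and the signal norms, and hence $d_*$, so that the following holds. Take $\eta=\sigma_0=d^{-2}$ and $\eta^{-1}\le T_2\le T_1\le d^{O(1)}$. For all large $d$, items 1--5 above and Condition 4.1 of \cite{yuan} hold, and both $\Lambda_k$ are of order $\log d$. Yet with probability at least $1/2$, either $L_2(W)>\varepsilon$ or $\err(W)<0.1$.
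\end{proposition}

The gap in \cite{yuan} is the claim, in their Appendix C, that every downstream noise patch starts with $0.4m$ active filters of its own class. That claim treats the inherited filters as independent, but they are correlated.

\begin{remark}[Implicit hypotheses]\label{rem:tacit}
Theorem~\ref{thm:main} has four more hypotheses that are not printed in the theorem of \cite{yuan}. Their proof relies on each, and Appendix~\ref{app:tacit} shows that none can be deleted.
\begin{enumerate}[nosep,label=(\alph*)]
\item $v_1\perp v_2$. Their Appendix E computes $\ip{w_{j,r}}{u+v_2}$ with no contribution from $v_1$.
\item $\Lambda_1\asymp\Lambda_2$. The version of the theorem in their Appendix E takes $h_1T_1$ and $h_2T_2$ to be constants. The hypothesis also holds if $h_k=O(1)$ and both $h_kT_k$ lie between fixed positive powers of $d$.
\item Item 4. They use that, in each task, every filter starts active on a constant fraction of the sample drawn from its own class. In particular, both labels must occur.
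\item Item 5. Their inequality $\kappa_D\le0.1$ requires the stronger bound $d=\widetilde\Omega(N_1^2\sigma_2^2/\sigma_1^2)$.
\end{enumerate}
\end{remark}

\section{Discussion}

The threshold has a direct explanation. The final weights are the sum of a Gaussian array and two increments, one from each task. The signal parts of the increments add, their noise parts are nearly orthogonal, and $d_*/d$ is the squared ratio of the two totals.

The redrawn filters ensure that every downstream noise patch can be memorized, and our constants deteriorate as $\alpha\to1$. At $\alpha=1$ both test error bounds remain valid if $h_2T_2$ is bounded (Remark~\ref{rem:short}). We do not decide whether conclusions 1 and 2, taken separately, hold at $\alpha=1$ for longer training, or whether conclusion 3 alone holds without item 5.

\appendix

\section{Proof Sketch}

Let $\rho_i$ be the accumulated loss derivative of sample $i$, and let $G$ accumulate the largest loss derivative at each step. While the initially active filters stay active, the smallest margin grows in proportion to $G$. The margin of sample $i$ grows by at most $2\rho_i$ plus a small multiple of $G$. Hence $\rho_i\gtrsim G$, and this keeps the filters active.

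This loop is the only induction in the proof. It gives $G\asymp\Lambda$, and so the sizes $S_k$ and $V_k$ of the two increments. Lemma~\ref{lem:test} converts these into bounds on the test error.

\section{Gradient Calculation}\label{app:grad}

Consider gradient descent on one task from an arbitrary start $W^0$, and drop the index $k$. Let $g(z)=1/(1+e^z)$. We use that $g$ is decreasing, that $g(z)\le e^{-z}$, that $g(1)\ge1/4$, and that $g(z+\lambda)\ge e^{-\lambda}g(z)$ for $\lambda\ge0$. Define
\[
z_i^t=y_if(W^t;x_i),\quad g_i^t=g(z_i^t),\quad \zeta_t=\min_iz_i^t,\quad
\rho_i^t=h\sum_{s<t}g_i^s,\quad G_t=h\sum_{s<t}g(\zeta_s).
\]
Summing the gradient steps gives
\begin{equation}\label{eq:decomp}
w_{j,r}^t=w_{j,r}^0+\frac j{\sigma^2d}\Big(a_{j,r}^t\,\mu+\sum_ib_{j,r,i}^t\,y_i\xi_i\Big),
\end{equation}
where
\[
a_{j,r}^t=h\sum_{s<t}\sum_ig_i^s\,\one\{\ip{w_{j,r}^s}{y_i\mu}\ge0\},\qquad
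b_{j,r,i}^t=h\sum_{s<t}g_i^s\,\one\{\ip{w_{j,r}^s}{\xi_i}\ge0\}.
\]
In particular, $0\le b_{j,r,i}^t\le\rho_i^t\le G_t\le ht$ and $0\le a_{j,r}^t\le NG_t$. The margin can be written as
\begin{equation}\label{eq:margin}
z_i^t=\frac1m\sum_{j,r}\Big[\varphi_{jy_i}\big(j\ip{w_{j,r}^t}{\mu}\big)+\varphi_{jy_i}\big(jy_i\ip{w_{j,r}^t}{\xi_i}\big)\Big],
\end{equation}
where $\varphi_{+1}(z)=\max\{z,0\}$ and $\varphi_{-1}(z)=\min\{z,0\}$ are nondecreasing and $1$-Lipschitz.

\section{Preliminary Lemmas}

\begin{lemma}[Standard bounds]\label{lem:std}
Let $\lambda>0$.
\begin{enumerate}[nosep,label=(\alph*)]
\item \cite{hoeffding} The average of $p$ independent $[0,1]$-valued variables falls below its mean by $\lambda$ or more with probability at most $e^{-2p\lambda^2}$.
\item \cite[Theorem II.13]{ds} Let $D\ge p$. With probability at least $1-2e^{-\lambda^2/2}$, all singular values of a $D\times p$ standard Gaussian matrix are within $\sqrt p+\lambda$ of $\sqrt D$.
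\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:jensen}
Let $X_1,\dots,X_p$ be centered Gaussian variables, with any dependence, whose standard deviations sum to at most $\nu$. Then $\mathbb P(\sum_l|X_l|>\lambda\nu)\le2e^{-\lambda^2/4}$ for $\lambda>0$.
\end{lemma}

\begin{proof}
The variable $Y=\sum_l|X_l|/\nu$ is at most a convex combination of absolute values of standard normal variables $Z$. By Jensen's inequality, $\mathbb Ee^{Y^2/4}\le\mathbb Ee^{Z^2/4}=\sqrt2$. Apply Markov's inequality.
\end{proof}

For fixed weights $W$ and a task with parameters $\mu,\sigma,P$, put $p_{j,r}=j\ip{w_{j,r}}\mu$ and
\[
s_y=\frac1m\sum_r\big[(p_{y,r})_+-(-p_{-y,r})_+\big],\qquad
\nu=\frac\sigma m\sum_{j,r}\|Pw_{j,r}\|,\qquad
\theta=\frac1m\sum_{j,r}jw_{j,r}.
\]
Thus $s_y$ is the contribution of the signal patch to the margin of a sample with label $y$. Since $z_+$ is $1$-Lipschitz, for any numbers $A_{j,r}\ge0$,
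\begin{equation}\label{eq:lip}
\Big|s_y-\frac1m\sum_rA_{y,r}\Big|\le\frac1m\sum_{j,r}|p_{j,r}-A_{j,r}|.
\end{equation}

\begin{lemma}[Margin of a new sample]\label{lem:test}
For a new sample $(x,y)$:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\mathbb P(|yf(W;x)-s_y|>\lambda\nu)\le2e^{-\lambda^2/4}$ for $\lambda>0$;
\item $\mathbb P(yf(W;x)<0)\ge\frac12\Phi\big(-\ip\theta\mu/(\sigma\|P\theta\|)\big)$ if $P\theta\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|yf(W;x)-s_y|\le\frac1m\sum_{j,r}|\ip{w_{j,r}}\xi|$, so (a) follows from Lemma~\ref{lem:jensen}. For (b), the identity $z_+-(-z)_+=z$ gives
\begin{equation}\label{eq:odd}
yf(W;x)+(-y)f(W;-x)=\ip\theta{\mu+y\xi}\sim\mathcal N\big(\ip\theta\mu,\ \sigma^2\|P\theta\|^2\big).
\end{equation}
When this sum is negative, one of $(x,y)$ and $(-x,-y)$ is misclassified. These two samples have the same law.
\end{proof}

\section{A Single System}\label{app:one}

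This section is deterministic, and $h>0$ is arbitrary. Call a pair $(r,i)$ \emph{active at time $t$} if $\ip{w_{y_i,r}^t}{\xi_i}\ge0$, and \emph{good} if it is active at time $0$. Let $q\in(0,1]$ and $\kappa=q/2400$. We assume:
\begin{enumerate}[nosep,label=(A\arabic*)]
\item $N\|\mu\|^2\le\kappa\sigma^2d$, and the matrix $(\ip{\xi_i}{\xi_l}/(\sigma^2d))_{i,l}$ is within $\kappa/\sqrt N$ of $I$ in operator norm;
\item $|z_i^0|\le1$ for all $i$;
\item every $i$ belongs to at least $qm$ good pairs.
\end{enumerate}
Recall that $\xi_i\perp\mu$. By (A1), for every $b\in\mathbb R^N$ and every $i$,
\begin{equation}\label{eq:gram}
\Big|\frac1{\sigma^2d}\Big\langle\sum_lb_ly_l\xi_l,\ y_i\xi_i\Big\rangle-b_i\Big|\le\kappa\max_l|b_l|.
\end{equation}

\subsection{Coefficient Scale Analysis}

\begin{lemma}[One step]\label{lem:step}
Under (A1), $z_i^{t+1}-z_i^t\le2hg_i^t+4\kappa hg(\zeta_t)$. If at least $qm$ pairs $(r,i)$ are active at time $t$, then also $z_i^{t+1}-z_i^t\ge qhg_i^t-2\kappa hg(\zeta_t)$.
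\end{lemma}

\begin{proof}
Consider one of the $2m$ brackets in \eqref{eq:margin}. By \eqref{eq:decomp} and (A1), its first argument increases by an amount in $[0,\kappa hg(\zeta_t)]$. By \eqref{eq:gram}, its second argument increases by $hg_i^t\one\{\ip{w_{j,r}^t}{\xi_i}\ge0\}$, up to an error of at most $\kappa hg(\zeta_t)$. So the change of the bracket lies between $-\kappa hg(\zeta_t)$ and $hg_i^t+2\kappa hg(\zeta_t)$.

If $j=y_i$ and $(r,i)$ is active, the change is at least $hg_i^t-\kappa hg(\zeta_t)$, because $(z+z')_+\ge z_++z'$ for $z\ge0$. Sum over the brackets and divide by $m$.
\end{proof}

Summing the upper bound over time and using (A2) gives
\begin{equation}\label{eq:upper}
z_i^t\le1+2\rho_i^t+4\kappa G_t.
\end{equation}

\begin{proposition}\label{prop:main}
Under (A1)--(A3), at every time $t\ge0$, all good pairs are active and
\begin{align}
\rho_i^t&\ge\kappa G_t\quad\text{for all }i,\label{eq:balance}\\
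\zeta_{t+1}&\ge\zeta_t+8\kappa hg(\zeta_t).\label{eq:min}
\end{align}
In particular, $b_{y_i,r,i}^t=\rho_i^t\ge\kappa G_t$ for every good pair.
\end{proposition}

\begin{proof}
Assume the three claims at all times before $t$.

\emph{Proof of \eqref{eq:balance}.} Summing \eqref{eq:min} gives $z_i^t\ge\zeta_t\ge8\kappa G_t-1$. With \eqref{eq:upper}, this yields
\[
2\kappa G_t\le1+\rho_i^t.
\]
If $\rho_i^t\ge1$, we are done. Otherwise $\kappa G_t<1$, so \eqref{eq:upper} gives $z_i^s\le7$ for all $s\le t$. Then $\rho_i^t\ge g(7)ht\ge\kappa G_t$, since $g(7)>1/2400$.

\emph{Good pairs are active.} A good pair was active at all earlier times, so $b_{y_i,r,i}^t=\rho_i^t$. By \eqref{eq:decomp}, \eqref{eq:gram} and \eqref{eq:balance},
\[
\ip{w_{y_i,r}^t}{\xi_i}\ge\ip{w_{y_i,r}^0}{\xi_i}+\rho_i^t-\kappa G_t\ge0.
\]

\emph{Proof of \eqref{eq:min}.} The lower bound of Lemma~\ref{lem:step} now applies to every $i$. If $z_i^t\le\zeta_t+5$, then $qg_i^t\ge qe^{-5}g(\zeta_t)\ge16\kappa g(\zeta_t)$, and so $z_i^{t+1}\ge\zeta_t+14\kappa hg(\zeta_t)$.

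If $z_i^t>\zeta_t+5$, then $t\ge1$ by (A2). Hence $\zeta_t\ge\zeta_1\ge2\kappa h-1$, and $10\kappa hg(\zeta_t)\le5\cdot2\kappa h\,e^{1-2\kappa h}\le5$. Therefore
\[
z_i^{t+1}\ge\zeta_t+5-2\kappa hg(\zeta_t)\ge\zeta_t+8\kappa hg(\zeta_t).\qedhere
\]
\end{proof}

\subsection{Signal Learning and Noise Memorization}

\begin{lemma}\label{lem:scales}
Assume (A1)--(A3). Let $t\ge1$ and $\Lambda=h+\log(1+ht)$.
\begin{enumerate}[nosep,label=(\alph*)]
\item $L(W^t)\le1/(\kappa(1+ht))$ and $\Lambda/11\le G_t\le\Lambda/\kappa$.
\item $\|w_{j,r}^t-w_{j,r}^0\|\le2G_t\sqrt N/(\sigma\sqrt d)$.
\item If each label occurs at least $N/4$ times, then $\kappa^2NG_t/4\le a_{j,r}^t\le NG_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\zeta_s\ge-1$, we have $e^{\zeta_s}g(\zeta_s)\ge1/4$. So \eqref{eq:min} gives $e^{\zeta_{s+1}}\ge e^{\zeta_s}+2\kappa h$, and hence $e^{\zeta_s}\ge\kappa(1+hs)$. Both $L(W^s)$ and $g(\zeta_s)$ are at most $e^{-\zeta_s}$. This proves the loss bound, and also
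\[
G_t\le h+\frac1\kappa\sum_{1\le s<t}\frac h{1+hs}\le\frac\Lambda\kappa.
\]
Conversely, $G_t\ge hg(1)\ge h/4$, and \eqref{eq:upper} gives $G_t\ge ht\,g(1+3G_t)$. Thus $ht\le4G_te^{3G_t}\le e^{7G_t}-1$, and $\Lambda\le4G_t+7G_t$.

(b) This follows from \eqref{eq:decomp} and (A1), since $a_{j,r}^t\le NG_t$ and $b_{j,r,i}^t\le G_t$.

(c) The sequence $j\ip{w_{j,r}^s}\mu$ is nondecreasing. Let $\tau$ be the first $s\le t$ at which it is nonnegative, or $\tau=t$ if there is none. Samples with label $-j$ contribute to $a_{j,r}$ before time $\tau$, and samples with label $j$ contribute from then on. By \eqref{eq:balance},
\[
a_{j,r}^t\ge\sum_{y_i=-j}\rho_i^\tau+\sum_{y_i=j}(\rho_i^t-\rho_i^\tau)
\ge\frac N4\big[\kappa G_\tau+(\kappa G_t-G_\tau)_+\big]\ge\frac{\kappa^2N}4G_t.
\]
The last step uses $z_+\ge\kappa z$.
\end{proof}

\section{The Two Systems}\label{app:two}

Assume Condition~\ref{cond} and take $q=\beta/4$. Write the output as
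\[
W=\widehat W+\Delta^{(1)}+\Delta^{(2)}.
\]
Here $\widehat w_{j,r}$ is the upstream initial filter if $r\le\alpha m$, and the redrawn filter otherwise. The increment $\Delta^{(k)}_{j,r}$ is the total change of the filter during Task $k$ if $r\le\alpha_km$, and is zero otherwise. The array $\widehat W$ has independent $\mathcal N(0,\sigma_0^2)$ entries and is independent of the data. Task 2 starts at $\widehat W+\Delta^{(1)}$.

\subsection{Concentration}

We use fewer than twenty events in this section. For large $C$, each fails with probability at most $\delta/20$.

\emph{Counting.} By Lemma~\ref{lem:std}(a) and items 2 and 4, the following hold in each task.
\begin{itemize}[nosep]
\item Each label occurs at least $N_k/4$ times.
\item (A3) holds. Indeed, given sample $i$, at least $\beta m$ filters of class $y_i$ are newly drawn, and they form good pairs with $i$ independently with probability $1/2$. Take a union bound over $i$.
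\item At least a quarter of the pairs $(r,i)$ with $r\le\alpha_km$ are good. Indeed, given the starting weights, the fractions of good $r\le\alpha_km$ are independent over $i$, and have mean at least $1/2$ by symmetry of the noise.
\end{itemize}

\emph{Singular values.} Apply Lemma~\ref{lem:std}(b) with $\lambda=\sqrt n$. In each task the normalized Gram matrix is within $O(\sqrt{n/d})$ of $I$, so item 1 gives (A1).

Let $Q$ be the projection onto $\{u,v_1,v_2\}^\perp$, and put $\widehat\theta=\frac1m\sum_{j,r}j\widehat w_{j,r}$. The vectors $Q\widehat\theta/(\sigma_0\sqrt{2/m})$ and $Q\xi_{i,k}/\sigma_k$ are independent standard Gaussians in the range of $Q$. Hence, simultaneously for all real numbers $c_{i,k}$,
\begin{equation}\label{eq:smin}
\Big\|Q\widehat\theta+\sum_{i,k}c_{i,k}y_{i,k}Q\xi_{i,k}\Big\|^2\ge\frac d4\Big(\frac{\sigma_0^2}m+\sum_{i,k}\sigma_k^2c_{i,k}^2\Big).
\end{equation}
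The case of a single column, with Cauchy--Schwarz for the first bound and item 1 for the second, gives
\begin{equation}\label{eq:norms}
\frac1m\sum_{j,r}\|\widehat w_{j,r}\|\le4\sigma_0\sqrt d,\qquad
\Big(\sum_i\ip{\xi_{i,1}}{\mu_2}^2\Big)^{1/2}\le3\sigma_1\|\mu_2\|\sqrt n\le3\sigma_1\sigma_2\sqrt{d/C}.
\end{equation}

\emph{Initial signal.} Since $\sigma_2^2d\ge Cn\|\mu_2\|^2$, Lemma~\ref{lem:jensen} gives
\begin{equation}\label{eq:init}
\frac1m\sum_{j,r}|\ip{\widehat w_{j,r}}{\mu_2}|\le V_0,\qquad
|\ip{\widehat\theta}{\mu_2}|\le\frac{V_0}{16\sqrt m}.
\end{equation}
In the same way, the start of Task 1 satisfies $|s_y|\le\sigma_0\sigma_1\sqrt d$ and $\nu\le4\sigma_0\sigma_1\sqrt d$, where these quantities are computed for Task 1.

\emph{Initial margins.} The start of each task is independent of its training set. Lemma~\ref{lem:test}(a) and a union bound give, in each task,
\begin{equation}\label{eq:z0}
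\max_i|z_i^0|\lesssim\max_y|s_y|+\nu\sqrt{\log(n/\delta)},
\end{equation}
with $s_y$ and $\nu$ computed at the start.

We work from now on with all these events, which hold together with probability at least $1-\delta$.

\subsection{The Two Increments}

\begin{lemma}\label{lem:incr}
For $k=1,2$, Task $k$ satisfies (A1)--(A3), and:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\frac{\sigma_2}m\sum_{j,r}\|\Delta^{(k)}_{j,r}\|\lesssim V_k$;
\item $j\ip{\Delta^{(k)}_{j,r}}{\mu_2}=A^{(k)}_{j,r}+E^{(k)}_{j,r}$, where $A^{(k)}_{j,r}\ge0$, $\frac1m\sum_rA^{(k)}_{j,r}\asymp S_k$ for each $j$, and $\frac1m\sum_{j,r}|E^{(k)}_{j,r}|\lesssim V_k/\sqrt C$;
\item $\frac1m\sum_{j,r}jQ\Delta^{(k)}_{j,r}=\sum_ic_{i,k}y_{i,k}Q\xi_{i,k}$, where $\sigma_2^2\sigma_k^2d\sum_ic_{i,k}^2\gtrsim V_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that Task $k$ satisfies (A2). Then Appendix~\ref{app:one} applies, and $G_{T_k}\asymp\Lambda_k$. Claim (a) is Lemma~\ref{lem:scales}(b).

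For (b), take $A^{(k)}_{j,r}=a_{j,r}^{T_k}\ip{\mu_k}{\mu_2}/(\sigma_k^2d)$ for $r\le\alpha_km$, and zero otherwise, and use Lemma~\ref{lem:scales}(c). The remainder comes from the noise terms in \eqref{eq:decomp}. It vanishes for $k=2$. For $k=1$ and $r\le\alpha m$, Cauchy--Schwarz and \eqref{eq:norms} bound it by $3G_{T_1}(\sigma_2/\sigma_1)\sqrt{N_1/(Cd)}$.

For (c), we have $c_{i,k}=(m\sigma_k^2d)^{-1}\sum_j\sum_{r\le\alpha_km}b_{j,r,i}^{T_k}$. The good pairs alone give $\sum_ic_{i,k}\ge\alpha_kN_k\kappa G_{T_k}/(4\sigma_k^2d)$. Now use $\sum_ic_{i,k}^2\ge(\sum_ic_{i,k})^2/N_k$.

It remains to check (A2). Items 1, 3 and 4 give $\sigma_0\sigma_k\sqrt{d\log(n/\delta)}\lesssim C^{-1/2}$. So \eqref{eq:z0} proves (A2) for Task 1, and (a)--(c) hold for $k=1$. By (a), (b), \eqref{eq:lip}, \eqref{eq:norms} and \eqref{eq:init}, the start of Task 2 has $|s_y|\lesssim S_1+V_0+V_1$ and $\nu\lesssim V_0+V_1$. Items 1 and 5 give $S_1\le1/C$ and $V_1^2\log(n/\delta)\le1/C$. So \eqref{eq:z0} proves (A2) for Task 2.
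\end{proof}

\subsection{Test Error Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part 1 is Lemma~\ref{lem:scales}(a).

For part 2, combine Lemma~\ref{lem:incr}(a),(b) with \eqref{eq:lip}, \eqref{eq:norms} and \eqref{eq:init}. The output $W$ satisfies
\[
\min_ys_y\ge cS-K'(V+V_0),\qquad \nu\le K'(V+V_0).
\]
If $S\ge K(V+V_0)$ and $K$ is large, then $\min_ys_y\ge cS/2$, and Lemma~\ref{lem:test}(a) gives
\[
\err(W)\le2\exp\Big(-\frac{c^2S^2}{16K'^2(V+V_0)^2}\Big)\le\exp\Big(-\frac{S^2}{K(V+V_0)^2}\Big).
\]

For part 3, Lemma~\ref{lem:incr}(b),(c), together with \eqref{eq:smin} and \eqref{eq:init}, gives
\begin{equation}\label{eq:theta}
\ip\theta{\mu_2}\le K'S+\frac{K'V}{\sqrt C}+\frac{V_0}{16\sqrt m},\qquad
\sigma_2\|P_2\theta\|\ge\sigma_2\|Q\theta\|\ge\max\Big\{cV,\frac{V_0}{2\sqrt m}\Big\}.
\end{equation}
If $S\le(V+V_0/\sqrt m)/K$, and $K$ and $C$ are large, then $\ip\theta{\mu_2}\le\sigma_2\|P_2\theta\|/4$. Lemma~\ref{lem:test}(b) gives $\err(W)\ge\frac12\Phi(-1/4)>0.2$.
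\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $h_2T_2\ge C/\varepsilon$, which gives part 1 and $\Lambda_1\asymp\Lambda_2\ge1$. Since $\ip{\mu_1}{\mu_2}=\|u\|^2$, the definitions give $S^2/V^2\asymp d_*/d$. Item 3, applied to the task with $N_k=n$, gives $V_0\lesssim V/\alpha$. If $\sigma_0\le B\sqrt{N_2}/(\sigma_2d)$, then in fact $V_0\lesssim V_2$. Parts 2 and 3 now follow from Theorem~\ref{thm:general}.
\end{proof}

\begin{remark}[Short fine-tuning, including $\alpha=1$]\label{rem:short}
Suppose $h_2T_2\le H$, as in Appendix E of \cite{yuan}. Then parts 2 and 3 of Theorem~\ref{thm:general} hold for all $\alpha\in(0,1]$, with $C$ and $K$ depending on $H$ in place of $\beta$.

Indeed, Task 1 allows $q=1/4$, so $\alpha<1$ was used only for (A3) in Task 2. For that task, take $\kappa=\min\{1/4,g(1+3H)\}$ in (A1). Then \eqref{eq:upper} gives $z_i^t\le1+3H$, so $\kappa ht\le\rho_i^t\le G_t\le ht$. This yields \eqref{eq:balance} and $G_{T_2}\asymp\Lambda_2$ without (A3). The activity of good pairs and Lemma~\ref{lem:scales}(b),(c) follow as before.
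\end{remark}

\section{Counterexamples}\label{app:counter}

\subsection{Proof of Proposition~\ref{prop:false}}

Take $N_2=N$, $N_1=N^3$, $m=\lceil C\log(N^3/\delta)\rceil$ and $\varepsilon=1/(4N)$, where $N$ is large in terms of $C$. Fix signal norms with $\|\mu_k\|^2\ge C\log(N^3/\delta)$, and let $d\to\infty$. The stated conditions hold for large $d$, as do $h_k\le1$ and $\Lambda_2\le2\Lambda_1$. Below, $c,K,K'$ are absolute constants, and $R=\Lambda_1\sqrt{N_1/d}\to0$.

\emph{Step 1: the filters of each class share a direction.} With probability at least $0.9$, Task 1 satisfies (A1)--(A3) with $q=1/4$, and each filter $(j,r)$ has at least $N_1/8$ good pairs with label $j$. The latter follows from Lemma~\ref{lem:std}(a). The normalized Gram matrix of the $Q\xi_{i,1}$ tends to $I$ in probability. So for $\bar\xi_j=\sum_{y_{i,1}=j}Q\xi_{i,1}$, the inherited filters satisfy
\[
\ip{w_{j,r}}{\bar\xi_j}=\sum_{y_{i,1}=j}b_{j,r,i}^{T_1}+o(\Lambda_1)\gtrsim\Lambda_1N_1.
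\]
With $e_j=\bar\xi_j/\|\bar\xi_j\|$ we get $\ip{w_{j,r}}{e_j}\ge cR$. Also $\|w_{j,r}\|\le KR$, by Lemma~\ref{lem:scales}.

\emph{Step 2: some downstream noise patches activate no filter of their class.} Call a downstream sample with label $j$ \emph{dead} if $\ip{w_{j,r}}\xi\le-R$ for all inherited filters $w_{j,r}$. Write $\xi=Ze_j+\xi'$, with $Z$ standard normal and independent of $\xi'$. The sample is dead if
\[
\max_r\ip{w_{j,r}}{\xi'}\le KR\sqrt{2\log2m}\qquad\text{and}\qquad Z\le-\big(1+K\sqrt{2\log2m}\big)/c.
\]
These independent events have probabilities at least $1/2$ and $m^{-K'}$. Since $m=O(\log N)$, for large $N$ both classes contain a dead sample with probability at least $0.9$.

\emph{Step 3: dead samples stay inactive.} With probability at least $0.9$, Task 2 satisfies \eqref{eq:gram} with $\gamma=KN/\sqrt d$ in place of $\kappa$, and all initial inner products of filters with training patches are at most $1/4$ in absolute value. Let $M=\max_{j,r,i}b_{j,r,i}^{T_2}$. For $t\le T_2$,
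\[
jy_i\ip{w_{j,r}^t}{\xi_i}\ge b_{j,r,i}^t-\tfrac14-\gamma M.
\]
If $j=-y_i$, the coefficient therefore stops growing once it exceeds $\frac14+\gamma M$. If $j=y_i$, then \eqref{eq:margin} gives $z_i^t\ge b_{j,r,i}^t/m-1-2\gamma M$. Once this coefficient exceeds $m(\Lambda_2+1+2\gamma M)$, we have $g_i^t\le1/(h_2T_2)$, so the remaining steps add at most $1$ to it. Hence
\[
M\le m(\Lambda_2+1+2\gamma M)+2,
\]
and $M\le2m\Lambda_2$ for large $d$. Then $\gamma M\le4KmN\Lambda_1/\sqrt d<R$, because $4Km<\sqrt N$ for large $N$. By induction on $t$, a dead sample has $b_{y_i,r,i}^t=0$ and $\ip{w_{y_i,r}^t}{\xi_i}\le-R+\gamma M<0$ for all $r$.

\emph{Step 4: small training loss forces small test error.} If $L_2(W)\le1/(4N)$, every training margin exceeds $1$. The margin of a dead sample with label $y$ is at most $s_y$, so $s_{+1},s_{-1}>1$. On the other hand, $\|P_2w_{j,r}\|\le KR+2M\sqrt{N/d}\to0$, so $\nu\to0$. Lemma~\ref{lem:test}(a) gives $\err(W)\to0$. All the events used hold together with probability at least $0.7-o(1)$. \qed

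\subsection{The Hypotheses in Remark~\ref{rem:tacit}}\label{app:tacit}

Each example has $\alpha=1/2$ and drops one hypothesis. Unspecified parameters are chosen to satisfy the other hypotheses and Condition 4.1 of \cite{yuan}.

\emph{(a) Orthogonality.} Let $v_1=v_2$, so that $\mu_1=\mu_2=\mu$. Fix a plane containing $\mu$, and let $u$ be the projection of $\mu$ onto a line in that plane. The data distributions do not depend on the line, while $\|u\|$ takes every value in $(0,\|\mu\|)$. Take $\sigma_k=1$, $N_1=n$, $N_2=\sqrt n$, $d=n^3$ and $\|\mu\|^4=n^{5/2}$. Then $d_*$ ranges from order $n^{5/2}$ to order $n^{7/2}$, so conclusions 2 and 3 contradict each other for large $n$.

\emph{(b) Comparable training.} Take $v_1=v_2=0$, $\sigma_k=1$ and $d=N_1^3$. Let $\Lambda_1\asymp1$ and $\Lambda_2\asymp N_1/N_2\asymp\log d$, and put $\|u\|^4=d/\sqrt{N_1N_2}$. Then $d_*/d\asymp\sqrt{\log d}$, but $S^2/V^2\asymp1/\sqrt{\log d}$. Theorem~\ref{thm:general} gives $\err(W)\ge0.2$, contrary to conclusion 2.

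\emph{(c) Item 4.} Take $u=0$, $\sigma_2=1$ and $N_2=1$. Let $\sigma_1\to\infty$, with $v_1\propto\sigma_1$, $\sigma_0\propto\sigma_1^{-1}$, $\eta\propto\sigma_1^{-2}$, and $h_kT_k$ fixed up to rounding. The start of Task 2 tends to zero. By symmetry, suppose its only sample has label $+1$, and call its noise patch $\xi_1$.

Each $p_{-1,r}$ increases only while it is nonpositive, and in steps that tend to zero. So $s_{-1}\le o(1)$. Consider a test point with label $-1$ and $\ip\xi{\xi_1}>0$. By \eqref{eq:decomp}, the filters of class $-1$ output $o(1)$ on $\xi$. By Proposition~\ref{prop:main}, at least $qm$ filters of class $+1$ output at least $\kappa G_{T_2}\ip\xi{\xi_1}/d-o(1)$. Hence $\err(W)\ge1/4-o(1)$ with high probability. But $d_*\to\|v_2\|^4$, which may be an arbitrarily large multiple of $d$. So conclusion 2 fails.

\emph{(d) Item 5.} Take $u=0$ and $\sigma_1=1$. Let $\sigma_2\to\infty$, with $v_2\propto\sigma_2$, $\sigma_0\propto\sigma_2^{-1}$, $\eta\propto\sigma_2^{-2}$, and $h_kT_k$ fixed up to rounding. Then $V_1\to\infty$, while $S_1=0$ and $V_0$ is fixed.

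The analysis of Task 1 is unaffected, so \eqref{eq:theta} holds at the start of Task 2 with $S_1,V_1$ in place of $S,V$. By \eqref{eq:odd}, each downstream sample has initial margin at most $-cV_1$ with probability at least $1/8$, so with high probability one of them does. By Lemma~\ref{lem:step}, training raises this margin by at most $3h_2T_2$, which is fixed. Hence $L_2(W)\to\infty$, and conclusion 1 fails.

\end{document}
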